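# Control parametrization with a continuous inequality constraint: first-order convergence at almost every constraint level

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider piecewise constant approximations of an optimal control problem with a continuous constraint $h(x,u)\ge c$ on the state and the control. The data are continuous and locally Lipschitz in the state, the control set is compact, and the trajectories are bounded. Loxton, Teo, Rehbock, & Yiu (2009) proved that the approximate costs converge if an optimal control is the endpoint of a segment of strictly feasible controls. We remove this hypothesis outside a small set of levels $c$. The costs converge at all but countably many feasible levels. With $p$ pieces, the error is $O(1/p)$ at almost every feasible level, and it is $O(p^{-\alpha})$, $0<\alpha\le 1$, outside a set of zero $\alpha$-dimensional Hausdorff measure. The constraint is satisfied exactly, and the switching times need not be optimized. These statements are sharp: for each finite $k$, every subset of $[0,1)$ of the stated size is exceptional for some problem with $C^k$ data. An example with several constraints shows that, even for polynomial data, convergence can fail at a set of levels that is dense in an interval.

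**Key words:** Optimal control, Control parametrization, Constraints, Convergence rates, Hausdorff measure.

## 1 Introduction

A limit on temperature, load or dosage must usually be respected throughout the operation of a process. In an optimal control model, such a limit becomes a continuous inequality constraint $h(x(t),u(t))\ge c$. We call the number $c$ the *level* of the constraint. A numerical method should return controls that respect the limit at all times and whose cost approaches the minimum.

Control parametrization seeks such controls among piecewise constant functions (see Lin, Loxton, & Teo (2014) for a survey). It was applied to continuous constraints by Goh & Teo (1988), and Teo & Jennings (1989) proved convergence for pure state constraints. Loxton, Teo, Rehbock, & Yiu (2009) treated constraints that also contain the control. Their main result, Theorem 6.2, states that the costs of the suboptimal controls converge to the minimum cost. It assumes that an optimal control exists and is the endpoint of a line segment of strictly feasible controls. This hypothesis involves the unknown solution, and the theorem gives no rate.

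Other convergence theories have different restrictions. The error bounds of Malanowski, Büskens, & Maurer (1998) and Dontchev, Hager, & Malanowski (2000) for Euler's method require regular active constraints and second-order conditions. Bourdin & Trélat (2023) prove convergence of sampled controls under convexity and normality assumptions, and leave running state constraints open. Neuenhofen & Kerrigan (2018) need no constraint qualification, but their approximations satisfy the dynamics and path equations only up to a residual.

In this paper, we determine at which sets of levels control parametrization can fail, or be slow, when no qualification is imposed. We assume only continuous data that are locally Lipschitz in the state, a compact control set, and bounded trajectories. Theorem 5.1 bounds the error at each level below the largest feasible one, and contains the theorem of Loxton et al. (2009). Theorem 5.2 gives convergence at all but countably many feasible levels and first-order convergence at almost all of them. For any prescribed concave rate, it shows that the slower levels have zero Hausdorff measure for the corresponding gauge. Theorem 6.2 proves the converse statements for $C^k$ data, with $k$ finite. Theorem 7.1 shows that polynomial data with several constraints do not give a finite exceptional set or a smaller dimension bound. To our knowledge, this classification is new.

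Several ingredients are known. Perturbing the constraints to analyse a discretization goes back to Budak, Berkovich, & Solov'eva (1969) and Cullum (1969). Using monotonicity of the optimal value to obtain stability for almost every perturbation is the idea behind generic calmness (Clarke (1983), Section 6.4). Our rounding step uses a lemma of Bárány & Grinberg (1981). It is akin to sum-up rounding for finitely many modes (Sager, Bock, & Diehl (2012)), especially the constraint-preserving version of Kirches, Lenders, & Manns (2020). The examples borrow from the counterexamples to Sard's theorem of Whitney (1935) and Kupka (1965). A Cantor family of branching trajectories also appears in the smooth sub-Riemannian counterexample of Wang & Zelenko (2026).

## 2 Problem formulation

Consider the system
$$\dot x(t)=f(x(t),u(t)),\quad t\in[0,T],\qquad x(0)=x^0\in\mathbb R^n. \tag{2.1}$$
Controls take values in a nonempty compact set $\Upsilon\subset\mathbb R^r$. Let $\mathcal U$ be either the class of piecewise continuous controls, as in Loxton et al. (2009), or the class of measurable controls. All our results hold for both choices. We are also given a constraint function $h:\mathbb R^n\times\Upsilon\to\mathbb R$ and a terminal cost $\Phi:\mathbb R^n\to\mathbb R$. The following two conditions are assumed throughout.

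**Assumption 2.1.** The functions $f$ and $h$ are continuous, and locally Lipschitz in $x$ uniformly for $u\in\Upsilon$. The function $\Phi$ is locally Lipschitz.

**Assumption 2.2.** There is a closed ball $\Psi$ such that, for every measurable control $u$, the solution $x(\cdot|u)$ of (2.1) exists on $[0,T]$ and remains in $\Psi$.

Both conditions follow from the differentiability and linear growth assumed by Loxton et al. (2009). Several constraints $h_i\ge c$ are covered by taking $h=\min_i h_i$.

Let $M\ge1$ bound $\|f\|$ on $\Psi\times\Upsilon$. Let $L\ge1$ be a common Lipschitz constant in $x\in\Psi$ for $f$, $h$ and $\Phi$. Put $\Delta:=\max_\Psi\Phi-\min_\Psi\Phi$. The *cost* and the *margin* of a control are
$$J(u):=\Phi(x(T|u)),\qquad m(u):=\operatorname*{ess\,inf}_{t\in[0,T]}h(x(t|u),u(t)).$$

**Problem P$(c)$.** Minimize $J(u)$ over all $u\in\mathcal U$ with $m(u)\ge c$.

Let $V(c)$ be the infimum in this problem, with $\inf\emptyset=+\infty$. We do not assume that it is attained. Define $c^*:=\sup_{u\in\mathcal U}m(u)$. The function $V$ is non-decreasing. It is finite on $(-\infty,c^*)$, where its total increase is at most $\Delta$. Problem P$(c)$ is infeasible for $c>c^*$. Thus, by studying $c<c^*$, we omit at most one feasible level.

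Loxton et al. (2009) take $c=0$, let $\Upsilon$ be a box, and assume the following condition (their Assumption 6.1). We do not impose it.

**Condition S.** Problem P$(0)$ has an optimal control. For each optimal control $u^*$, there is a $\bar u\in\mathcal U$ such that $u_\vartheta:=\vartheta\bar u+(1-\vartheta)u^*$ belongs to $\mathcal U$ and satisfies $m(u_\vartheta)>0$ for all $\vartheta\in(0,1]$.

## 3 Problem approximation

A *grid* $\tau$ is a finite sequence $0=\tau_0<\dots<\tau_p=T$. Its cells are $I_i=[\tau_{i-1},\tau_i)$, the last one being closed, and its mesh is $|\tau|:=\max_i(\tau_i-\tau_{i-1})$. A *step control on* $\tau$ is a control that is constant on each cell.

**Problem P$_\tau(c)$.** Minimize $J(v)$ over all step controls $v$ on $\tau$ with $m(v)\ge c$.

Let $V_\tau(c)$ be the infimum in this problem, and let $V_p(c)$ be the infimum of $V_\tau(c)$ over grids with at most $p$ cells. The suboptimal control $u^{p,*}$ of Loxton et al. (2009), whose switching times are optimized, has cost $V_p(0)$.

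For $c<c^*$, define the errors for the best grid and the worst grid:
$$e_p(c):=V_p(c)-V(c),\qquad e(c,\delta):=\sup_{|\tau|\le\delta}V_\tau(c)-V(c).$$
Using the uniform grid, we see that
$$0\le e_p(c)\le e(c,T/p). \tag{3.1}$$
We will prove upper bounds for $e(c,\delta)$ and lower bounds for $e_p(c)$. Each bound therefore applies to both fixed and variable switching times.

## 4 Rounding an admissible control

Averaging a control over each cell can destroy a nonconvex constraint. Instead, we select on each cell a value from the closure of the values that the control takes there. The selection uses the following form of a lemma of Bárány & Grinberg (1981).

**Lemma 4.1.** Let $B_1,\dots,B_p\subset\mathbb R^n$ have diameter at most $D$, and let $b_i\in\operatorname{conv}B_i$. Then there are $a_i\in B_i$ such that
$$\Big\|\sum_{i\le k}(a_i-b_i)\Big\|\le nD,\qquad k=1,\dots,p.$$

**Proof.** We use the Shapley–Folkman lemma (Starr (1969)). It states that any finite sum of points $y_i\in\operatorname{conv}B_i$ can be rewritten as a sum of the same kind in which $y_i\notin B_i$ for at most $n$ indices.

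We construct points $y_i^k\in\operatorname{conv}B_i$, $i\le k$, with $\sum_{i\le k}y_i^k=\sum_{i\le k}b_i$ and with $y_i^k\notin B_i$ for at most $n$ indices. Start with $y_1^1=b_1$. To pass from $k$ to $k+1$, keep each $y_i^k$ that lies in $B_i$, and apply the Shapley–Folkman lemma to the sum of $b_{k+1}$ and the remaining points.

Finally, take $a_i=y_i^p$ if this point lies in $B_i$, and take any $a_i\in B_i$ otherwise. Then $a_i=y_i^k$ whenever $y_i^k\in B_i$. Hence $\sum_{i\le k}(a_i-b_i)=\sum_{i\le k}(a_i-y_i^k)$ has at most $n$ nonzero terms, each of norm at most $D$. □

Define
$$K_1:=2M(n+1+LT)e^{LT},\qquad K:=L(K_1+M).$$

**Theorem 4.1.** For every measurable control $u$ and every grid $\tau$, there is a step control $v$ on $\tau$ such that $J(v)\le J(u)+K|\tau|$ and
$$h(x(t|v),v(t))\ge m(u)-K|\tau|,\qquad t\in[0,T].$$

**Proof.** Write $x=x(\cdot|u)$ and $\delta=|\tau|$. The set $G$ of times at which $h(x(t),u(t))\ge m(u)$ has full measure. Let $S_i\subset\Upsilon$ be the closure of $u(I_i\cap G)$. Since $x$ is $M$-Lipschitz and $h$ is continuous,
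$$h(x(t),\sigma)\ge m(u)-LM\delta,\qquad t\in I_i,\ \sigma\in S_i. \tag{4.1}$$

Let $\hat x(t):=x(\tau_{i-1})$ on $I_i$, and put
$$B_i:=(\tau_i-\tau_{i-1})\,f(x(\tau_{i-1}),S_i),\qquad b_i:=\int_{I_i}f(\hat x(t),u(t))\,dt.$$
The set $B_i$ is compact with diameter at most $2M\delta$, and $b_i\in\operatorname{conv}B_i$. Lemma 4.1 therefore gives values $\sigma^i\in S_i$ such that the control $v$, equal to $\sigma^i$ on $I_i$, satisfies
$$\Big\|\int_0^t\big(f(\hat x,v)-f(\hat x,u)\big)\,ds\Big\|\le2nM\delta+2M\delta,\qquad t\in[0,T].$$
The second term accounts for the incomplete cell containing $t$.

Replacing $\hat x$ by $x$ changes this integral by at most $2LMT\delta$. Thus
$$\|x(t|v)-x(t)\|\le2M(n+1+LT)\delta+L\int_0^t\|x(s|v)-x(s)\|\,ds.$$
Gronwall's lemma gives $\|x(t|v)-x(t)\|\le K_1\delta$. The cost estimate follows at once, and the constraint estimate follows from (4.1). □

## 5 Convergence of the suboptimal controls

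We begin with an estimate that holds at every level below $c^*$.

**Theorem 5.1.** For all $c<c^*$ and $\delta>0$,
$$e(c,\delta)\le V(c+K\delta)-V(c)+K\delta. \tag{5.1}$$
In particular, $e(c,\delta)\to0$ as $\delta\to0$ whenever $V$ is right-continuous at $c$. Condition S implies that $0<c^*$ and that $V$ is right-continuous at $0$.

**Proof.** Let $|\tau|\le\delta$, and let $u$ be feasible for Problem P$(c+K\delta)$. Theorem 4.1 gives a control that is feasible for Problem P$_\tau(c)$ and costs at most $J(u)+K\delta$. Taking the infimum over $u$ proves (5.1).

Under Condition S, we have $c^*\ge m(\bar u)>0$. Also $u_\vartheta\to u^*$ uniformly as $\vartheta\to0$, so $J(u_\vartheta)\to V(0)$ by Gronwall's lemma and the uniform continuity of $f$ on $\Psi\times\Upsilon$. Since $V(0+)\le V(m(u_\vartheta))\le J(u_\vartheta)$, we obtain $V(0+)=V(0)$. □

In view of (3.1), this contains Theorem 6.2 of Loxton et al. (2009). To go further, we need a way to measure sets of levels.

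A *gauge* is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(s)>0$ for $s>0$. Concavity gives
$$\omega(\lambda s)\le\lambda\omega(s)\quad(\lambda\ge1),\qquad s\,\omega(1)\le\omega(s)\quad(0\le s\le1). \tag{5.2}$$
A subset of $\mathbb R$ is *$\omega$-null* if, for each $\epsilon>0$, it can be covered by countably many intervals whose lengths $l_i$ satisfy $\sum_i\omega(l_i)<\epsilon$. For $\omega(s)=s^\alpha$, $0<\alpha\le1$, this means that its $\alpha$-dimensional Hausdorff measure is zero.

We now state the main convergence result.

**Theorem 5.2.** Under Assumptions 2.1 and 2.2 alone, the following statements hold as $\delta\to0$.

(i) There is a countable set, independent of $\Phi$, such that $e(c,\delta)\to0$ for every $c<c^*$ outside this set.

(ii) For almost every $c<c^*$,
$$\limsup_{\delta\to0}\frac{e(c,\delta)}{\delta}\le K\big(1+V'(c)\big)<\infty.$$

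(iii) For each gauge $\omega$, we have $e(c,\delta)=O(\omega(\delta))$ for every $c<c^*$ outside an $\omega$-null set. More precisely, for each $\lambda>0$ there are countably many intervals, with lengths satisfying $\sum_i\omega(l_i)\le5\Delta/\lambda$, such that every $c<c^*$ outside their union satisfies
$$e(c,\delta)\le\lambda\omega(K\delta)+K\delta\qquad\text{whenever }K\delta<\min\{1,c^*-c\}. \tag{5.3}$$

**Proof.** (i) For each polynomial cost with rational coefficients, the optimal value is a monotone function of $c$, so it has countably many discontinuities. Let $\mathcal C$ be the union of these countably many sets.

Any $\Phi$ is a uniform limit on $\Psi$ of such polynomials, and the corresponding optimal values converge to $V$ uniformly on $(-\infty,c^*)$. Hence $V$ is continuous at each $c<c^*$ outside $\mathcal C$, and Theorem 5.1 applies.

(ii) A monotone function has a finite derivative almost everywhere. Divide (5.1) by $\delta$.

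(iii) Let $\mathcal D_\lambda$ be the set of $c<c^*$ for which
$$V(c+s)-V(c)>\lambda\omega(s)\qquad\text{for some }0<s<\min\{1,c^*-c\}.$$
Outside $\mathcal D_\lambda$, inequality (5.3) follows from (5.1).

For each $c\in\mathcal D_\lambda$, choose one such interval $[c,c+s]$. By the $5r$-covering theorem (Mattila (1995), Theorem 2.1), there is a countable disjoint subfamily $[c_i,c_i+s_i]$ whose concentric fivefold enlargements cover $\mathcal D_\lambda$. By (5.2), disjointness and monotonicity,
$$\sum_i\omega(5s_i)\le\frac5\lambda\sum_i\big(V(c_i+s_i)-V(c_i)\big)\le\frac{5\Delta}{\lambda}.$$
Consequently, $\bigcap_\lambda\mathcal D_\lambda$ is $\omega$-null. Outside this set, (5.2) and (5.3) give $e(c,\delta)=O(\omega(\delta))$. □

**Remark 5.1.** The exceptional sets do not depend on the grids. Taking $\omega(s)=s$, we get the explicit bound $e(c,\delta)\le K(1+\lambda)\delta$, for $\delta$ as in (5.3), outside a set of levels of Lebesgue measure at most $5\Delta/\lambda$.

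**Remark 5.2.** Two finite-dimensional problems enclose the true value. With $\delta=|\tau|$, Theorem 4.1 gives
$$V_\tau(c-K\delta)-K\delta\le V(c)\le V_\tau(c).$$
The width of this enclosure is at most $V(c+K\delta)-V(c-K\delta)+2K\delta$, which is $O(\delta)$ for almost every $c<c^*$.

## 6 Prescribing the exceptional levels

We now show that Theorem 5.2 is exact. We construct problems with an arbitrary optimal value function, for which an inequality opposite to (5.1) also holds.

Throughout this section, $k\ge1$ is an integer and $W:[0,1]\to\mathbb R$ is non-decreasing and left-continuous. We set $W(c)=W(0)$ for $c<0$ and $W(c)=+\infty$ for $c>1$. The following lemma, which adapts Whitney's construction, is proved in the appendix.

**Lemma 6.1.** Let $d=3k$. There are $A,B\in C^k(\mathbb R^d)$ with the following properties:

(i) $0\le A(z)\le1$ and $B(z)\ge W(A(z))$ for all $z$;

(ii) for each $c\in[0,1]$, there is a $z_c\in[0,1]^d$ with $A(z_c)=c$ and $B(z_c)=W(c)$.

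By a *$C^k$ problem* we mean one in which $\Upsilon$ is a box, the functions $f,h,\Phi$ are of class $C^k$, and $f$ has linear growth. Such a problem has a single constraint and satisfies Assumptions 2.1–2.3 of Loxton et al. (2009).

**Theorem 6.1.** There is a $C^k$ problem with $c^*=1$ and $V=W$ such that
$$V_p(c)\ge W\Big(c+\frac1{300p}\Big),\qquad c\le1,\ p\ge1. \tag{6.1}$$
For every $c\le1$, it has a continuous optimal control.

**Proof.** Let $\chi\ge0$ be smooth, with support in $(0,1)$ and integral one. Let $\beta\ge0$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $g(\theta):=(\theta-2)(3-\theta)$.

Take $T=3$, a control $(u_0,w)\in[0,3]\times[0,1]^d$, and a state $(\theta,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^d$ starting at the origin. Define
$$\dot\theta=1,\qquad\dot y=u_0-\theta,\qquad\dot z=\chi(\theta)w,$$
$$h:=A(z)+\beta(\theta)+g(\theta)(u_0-\theta)+g'(\theta)y,\qquad\Phi:=B(z).$$

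For $c\in[0,1]$, the control $u_0(t)=t$, $w(t)=z_c$ gives $y\equiv0$ and $z(t)=z_c$ for $t\ge1$. It satisfies $h\ge1$ on $[0,1]$ and $h\ge c$ on $[1,3]$, and its cost is $W(c)$. For $c<0$, use the control for level $0$. Thus $V\le W$.

Conversely, let a measurable control have margin at least $c$, and put $\epsilon:=A(z(1))-c$. On $[2,3]$, we have $h=A(z(1))+\ell$, where $\ell:=\frac{d}{dt}(gy)$. Hence $\ell\ge-\epsilon$ almost everywhere on this interval. Since $g(2)=g(3)=0$, we also have $\int_2^3\ell\,dt=0$. It follows that
$$\epsilon\ge0,\qquad\int_2^3|\ell|\,dt\le2\epsilon,\qquad|gy|\le\epsilon\ \text{ on }[2,3].$$
By Lemma 6.1, the cost is at least $W(c+\epsilon)$. This proves that $V=W$ and $c^*=1$, and that the controls above are optimal.

On $I=[9/4,11/4]$, we have $g\ge3/16$ and $|g'|\le1/2$. Since $\dot y=(\ell-g'y)/g$,
$$\int_I|u_0(t)-t|\,dt\le\frac{16}3\Big(2\epsilon+\frac12\cdot\frac12\cdot\frac{16}3\epsilon\Big)=\frac{160}9\epsilon.$$
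For any constant $\sigma$, the integral of $|\sigma-t|$ over an interval of length $l$ is at least $l^2/4$. If $u_0$ has at most $p$ pieces, the Cauchy–Schwarz inequality therefore shows that the left-hand side is at least $1/(16p)$. So $\epsilon\ge9/(2560p)>1/(300p)$, which proves (6.1). □

Taking $W(c)=c$ gives $e_p(c)\ge1/(300p)$ for every $c\in[0,1)$. The order in Theorem 5.2(ii) therefore cannot be improved, even with optimized switching times. Other choices of $W$ give the following classification.

**Theorem 6.2.** Let $E\subset[0,1)$, let $k\ge1$, and let $\omega$ be a gauge.

(i) The set $E$ equals $\{c<1:e_p(c)\not\to0\}$ for some $C^k$ problem with $c^*=1$ if and only if $E$ is countable.

(ii) There is a $C^k$ problem with $c^*=1$ such that
$$\limsup_{p\to\infty}\frac{e_p(c)}{\omega(1/p)}=\infty\qquad\text{for all }c\in E$$
if and only if $E$ is $\omega$-null. In that case, the problem can be chosen so that $e_p(c)\to0$ for every $c<1$.

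**Proof.** Both necessity statements follow from Theorem 5.2, (3.1) and (5.2).

For sufficiency in (i), enumerate $E$ as $c_1,c_2,\dots$ and apply Theorem 6.1 to $W(c):=\sum_{c_i<c}2^{-i}$. By (6.1), $e_p(c_i)\ge2^{-i}$ for all $p$. At every other $c<1$, the function $W$ is right-continuous, so Theorem 5.1 gives convergence.

For (ii), cover $E$, for each $j\ge1$, by intervals $[a_{ji},a_{ji}+l_{ji}]$ with $l_{ji}>0$ and $\sum_i\omega(l_{ji})\le4^{-j}$. Spread the mass $2^j\omega(l_{ji})$ uniformly over the adjacent interval $[a_{ji}+l_{ji},a_{ji}+2l_{ji}]$. The sum of these measures is finite and has no atoms. Let $W$ be its distribution function, restricted to $[0,1]$, and apply Theorem 6.1. Since $W$ is continuous, $e_p(c)\to0$ for every $c<1$.

Fix $c\in E$. For each $j$, choose a covering interval that contains $c$, and let $s_j$ be twice its length. Then $s_j\to0$, and $[c,c+s_j]$ contains the adjacent interval. For large $j$, it follows that
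$$W(c+s_j)-W(c)\ge2^j\omega(s_j/2)\ge2^{j-1}\omega(s_j).$$
Put $p_j:=\lfloor1/(300s_j)\rfloor$. For large $j$, we have $s_j\le1/(300p_j)$ and $1/p_j\le600s_j$. Now (6.1) and (5.2) give
$$e_{p_j}(c)\ge\frac{2^{j-1}}{600}\,\omega(1/p_j),$$
as required. □

**Remark 6.1.** Condition S implies no rate, even for $C^\infty$ data. In the proof of Theorem 6.1, take $d=1$ and $B(z)=z$, and replace $\beta$ by $34\beta$. Let $A$ be smooth and strictly increasing on $[0,1]$, with $A(0)=0$. Then $h\ge1$ on $[0,1]$ for every control, and every optimal control $(u_0^*,w^*)$ at level $0$ has $z\equiv0$. Mixing it with $(u_0^*,1)$, with weight $\vartheta$, raises $h$ by $A(\vartheta)>0$ on $[1,3]$. So Condition S holds. However, the same proof gives $e_p(0)\ge A^{-1}(1/(300p))$ for large $p$. This tends to zero as slowly as we please if $A$ is sufficiently flat at $0$.

## 7 An example: a polynomial problem

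In a finite-dimensional polynomial program, the optimal value is a semialgebraic function of the level, and so it has finitely many jumps. The next result shows that optimal control problems behave differently.

**Theorem 7.1.** Consider problems satisfying Assumptions 2.1 and 2.2 with seven states, five controls in a box, polynomial dynamics, a linear cost, and nine polynomial constraints $h_i\ge c$.

(i) For one such problem, $c^*=1$ and $\inf_pe_p(c)>0$ at every dyadic rational $c\in(-1,1)$.

(ii) For each rational $\alpha\in(0,1)$, there is such a problem and a set of levels below $c^*$, of Hausdorff dimension $\alpha$, at each of which $e_p(c)\ge p^{-\alpha}/8$ for infinitely many $p$.

By (ii), the dimension bound that Theorem 5.2(iii) gives for any power gauge cannot be lowered within this class.

We first describe the dynamics. Fix integers $k,l\ge1$ and a number $q\in(0,1)$ such that
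$$\lambda:=q^{k+13}\le\tfrac12,\qquad\mu:=q^{l+13}\le\tfrac12.$$
Put $\nu:=\pi/\log(1/q)$, $R:=4+\nu$ and $T=1$. The state $z$ and the control $u_1$ are complex, and all other variables are real. The five real components of $(u_1,u_2,u_3,u_4)$ range over $[-R,R]$. The system is
$$\dot\rho=-1,\quad\dot z=u_1,\quad\dot\xi=u_2,\quad\dot y=u_3,\quad\dot a=\kappa_1\rho^k\xi^3,\quad\dot b=\kappa_2\rho^l\xi^3,$$
with $\rho(0)=z(0)=1$ and all other states initially zero. Its trajectories are uniformly bounded.

To choose $\kappa_1$ and $\kappa_2$, define
$$z^*(t):=\rho^{2+\mathrm i\nu},\qquad\gamma(t):=(\operatorname{Im}z^*)^2=\rho^4\sin^2(\nu\log\rho),\qquad\rho=1-t.$$
Both functions extend to $C^1$ functions on $[0,1]$, with $|\dot z^*|\le R$ and $|\dot\gamma|\le R$. For $j\ge1$, let $\mathcal I_j:=\{t:q^j\le\rho\le q^{j-1}\}$. Both $\gamma$ and $\dot\gamma$ vanish at the endpoints of $\mathcal I_j$. Moreover, $\gamma$ is unimodal on $\mathcal I_j$, because $\log\gamma$ is concave in $\log\rho$ there. By scaling, we can choose $\kappa_1,\kappa_2>0$ such that
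$$\kappa_1\int_{\mathcal I_j}\rho^k\gamma^3\,dt=\lambda^j,\qquad\kappa_2\int_{\mathcal I_j}\rho^l\gamma^3\,dt=\mu^j,\qquad j\ge1.$$

For a sign sequence $\sigma\in\{-1,1\}^{\mathbb N}$, put
$$A^\sigma:=\sum_{j\ge1}\sigma_j\lambda^j,\qquad B^\sigma:=\sum_{j\ge1}\sigma_j\mu^j.$$
Define four real polynomials by
$$F_1+\mathrm iF_2:=\rho u_1+(2+\mathrm i\nu)z,\qquad F_3:=\xi^2-(\operatorname{Im}z)^4,\qquad F_4:=u_4-\rho.$$
The *residual* of a control is $\epsilon:=\int_0^1\max_i|F_i|\,dt$. A zero residual forces $z=z^*$ and $\xi=\pm\gamma$, with a free choice of sign on each $\mathcal I_j$. The following stability estimate is proved in the appendix.

**Lemma 7.1.** There is a constant $C_0\ge1$, depending only on $k,l,q$, with the following property. For every measurable control, there is a sign sequence $\sigma$ such that
$$|a(1)-A^\sigma|+|b(1)-B^\sigma|\le C_0\epsilon.$$

**Proof of Theorem 7.1.** Let $C_1$ bound $|2\dot a-\dot y|$ along all trajectories. Take the cost $\Phi:=a+b$ and the nine constraints
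$$u_3\pm4C_0F_i\ge c\quad(i=1,\dots,4),\qquad2a-y+C_1\rho\ge c.$$
Define $W(c):=\inf\{B^\sigma:A^\sigma\ge c\}$.

Given $\sigma$, consider the control
$$u_1=\dot z^*,\qquad u_2=\sigma_j\dot\gamma\ \text{ on }\mathcal I_j,\qquad u_3=A^\sigma,\qquad u_4=\rho.$$
It is continuous, it makes every $F_i$ vanish, and it gives $a(1)=y(1)=A^\sigma$ and $b(1)=B^\sigma$. The function $2a-y+C_1\rho$ is non-increasing, with final value $A^\sigma$. Hence the control is feasible at level $A^\sigma$, and
$$V(A^\sigma)\le A^\sigma+B^\sigma. \tag{7.1}$$

Now take any control that is feasible at level $c$. Integrating the first eight constraints gives $y(1)\ge c+4C_0\epsilon$. The ninth holds at $t=1$ by continuity, so $a(1)\ge c+2C_0\epsilon$. For the sequence $\sigma$ from Lemma 7.1, we get
$$A^\sigma\ge c+\epsilon,\qquad a(1)+b(1)\ge c+B^\sigma.$$
In particular, $c^*=\max_\sigma A^\sigma=\lambda/(1-\lambda)$. A step control with at most $p$ pieces has $\epsilon\ge\int_0^1|u_4-\rho|\,dt\ge1/(4p)$. Therefore,
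$$V_p(c)\ge c+W\Big(c+\frac1{4p}\Big). \tag{7.2}$$

Order the sign sequences lexicographically. Both $A^\sigma$ and $B^\sigma$ are non-decreasing in this order, and each is strictly increasing if its ratio is less than $1/2$.

(i) Take $k=1$, $l=2$ and $q=2^{-1/14}$. Then $\lambda=1/2$, $\mu<1/2$ and $c^*=1$. A dyadic rational $c\in(-1,1)$ has two representations $c=A^\sigma=A^{\sigma'}$, where
$$\sigma=(\sigma_1,\dots,\sigma_{j-1},-1,1,1,\dots),\qquad\sigma'=(\sigma_1,\dots,\sigma_{j-1},1,-1,-1,\dots).$$
Every sequence whose $A$-value exceeds $c$ comes after $\sigma'$. Thus $W(c+s)\ge B^{\sigma'}$ for all $s>0$. By (7.1) and (7.2),
$$e_p(c)\ge B^{\sigma'}-B^\sigma>0\qquad\text{for all }p.$$

(ii) Choose $k>l\ge1$ with $(l+13)/(k+13)=\alpha$, and take $q=2^{-1/(l+13)}$. Then $\mu=1/2$ and $\lambda=2^{-1/\alpha}<1/2$. Hence $W(A^\sigma)=B^\sigma$ for every $\sigma$. The numbers $A^\sigma$ form a Cantor set with ratio $\lambda$, whose dimension is $\log2/\log(1/\lambda)=\alpha$ (Mattila (1995), Section 4.10). Discard the countably many sequences with only finitely many negative entries. This does not change the dimension.

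Let $c=A^\sigma$ for a remaining sequence, and let $j$ be a large index with $\sigma_j=-1$. Changing this entry shows that $W(c+2\lambda^j)=B^\sigma+2^{1-j}$. Put $p:=\lfloor1/(8\lambda^j)\rfloor$. Then $1/(4p)\ge2\lambda^j$ and $p^\alpha\ge2^j/16$. By (7.1) and (7.2),
$$e_p(c)\ge2^{1-j}\ge p^{-\alpha}/8.$$
There are infinitely many such $j$. □

## Conclusion

For Lipschitz data, a compact control set and bounded trajectories, control parametrization needs no constraint qualification at all but countably many feasible levels. At almost every feasible level it converges with order one, on arbitrary grids. For $C^k$ problems with $k$ finite, Theorem 6.2 identifies exactly the subsets of $[0,1)$ on which convergence can fail or be slower than a prescribed concave rate.

These results concern the globally optimal values of the approximate problems. They do not decide whether a particular level is exceptional; at a given level, the information available is (5.1) and the enclosure in Remark 5.2. The polynomial examples use several constraints with a common level. We do not know whether a single polynomial constraint can produce the same behaviour.

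## Appendix

**Proof of Lemma 6.1.** We first parametrize the graph of $W$ with its jumps filled in. Put $s_0:=W(0)$ and $\Lambda:=1+W(1)-W(0)$. For $s\in[s_0,s_0+\Lambda]$, define
$$a(s):=\max\{c\in[0,1]:c+W(c)\le s\},\qquad b(s):=s-a(s).$$
The maximum exists by left-continuity, and $a$ is non-decreasing.

Suppose $s<s'$ and $c:=a(s')-(s'-s)>a(s)$. Then $c\in[0,1]$ and $c+W(c)\le s$, contrary to the definition of $a(s)$. Hence $a$ is 1-Lipschitz, and so $b$ is also non-decreasing and 1-Lipschitz. Moreover,
$$b(s)\ge W(a(s)),\qquad(a(s),b(s))=(c,W(c))\ \text{ if }s=c+W(c). \tag{A.1}$$

Next, start with the cube $Q_\emptyset=[0,1]^d$. Give each cube $N:=2^d=8^k$ closed children by cutting each edge into five equal parts and keeping the second and the fourth. Index the cubes of generation $j$ by words $w\in\{0,\dots,N-1\}^j$, and let $w^-$ denote the parent of $w$. Write $\kappa Q$ for the open cube concentric with $Q$ and $\kappa$ times as wide. The cubes $2Q_w$ of one generation are disjoint, and $2Q_w\subset Q_{w^-}$.

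By rescaling two fixed smooth functions with values in $[0,1]$, choose $\phi_w$ and $\psi_w$ such that:

- $\phi_w=1$ on $Q_w$ and $\phi_w=0$ outside $\frac32Q_w$;
- $\psi_w=1$ on $\frac32Q_w$ and $\psi_w=0$ outside $2Q_w$.

Put $s_w:=s_0+\Lambda\sum_iw_iN^{-i}$, and define
$$A:=a(s_0)+\sum_{w\ne\emptyset}\big(a(s_w)-a(s_{w^-})\big)\phi_w,\qquad B:=b(s_0)+\sum_{w\ne\emptyset}\big(b(s_w)-b(s_{w^-})\big)\psi_w.$$
The coefficients of generation $j$ lie in $[0,\Lambda N^{1-j}]$. By disjointness, this generation contributes $O((5/8)^{kj})$ to the $C^k$ norm. Thus $A,B\in C^k(\mathbb R^d)$.

If $z$ lies in a cube of every generation, the sums telescope to $(A(z),B(z))=(a(s),b(s))$, where $s$ is the limit of the corresponding $s_w$. Every $s\in[s_0,s_0+\Lambda]$ arises in this way. By (A.1), this proves (ii), and it proves (i) at such points.

For any other $z$, let $w$ be the longest word with $z\in Q_w$, taking $w=\emptyset$ if $z\notin Q_\emptyset$. There are two cases.

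- If $\phi_{w'}(z)=0$ for every child $w'$ of $w$, then $A(z)=a(s_w)$ and $B(z)\ge b(s_w)$.
- If $\phi_{w'}(z)>0$ for a child $w'$, then $\psi_{w'}(z)=1$. Hence $a(s_w)\le A(z)\le a(s_{w'})$ and $B(z)=b(s_{w'})$.

In both cases, (i) follows from (A.1) and the monotonicity of $W$. □

**Proof of Lemma 7.1.** Below, $C$ denotes constants that depend only on $k,l,q$. For almost every $t<1$,
$$\frac d{dt}\big(z\rho^{-2-\mathrm i\nu}\big)=(F_1+\mathrm iF_2)\rho^{-3-\mathrm i\nu}.$$
Since $z(0)=1$ and $\rho$ decreases, integration gives $|z-z^*|\le2\epsilon/\rho$. Both $z$ and $z^*$ are uniformly bounded, so $|\xi^2-\gamma^2|\le|F_3|+C|z-z^*|$. Therefore,
$$\int_0^1\rho\,|\xi^2-\gamma^2|\,dt\le C\epsilon. \tag{A.2}$$

Put $D_j:=\int_{\mathcal I_j}|\xi^2-\gamma^2|\,dt$. Let $t_j$ maximize $\gamma$ on $\mathcal I_j$, and choose $\sigma_j$ so that $\sigma_j\xi(t_j)\ge0$.

Suppose that $t\in\mathcal I_j$ and $\sigma_j\xi(t)<0$. Then $\xi$ has a zero $t_0$ between $t$ and $t_j$. By unimodality, $\gamma(t)\le\eta:=\gamma(t_0)$. The function $\gamma$ is $R$-Lipschitz and vanishes at the endpoints of $\mathcal I_j$, so
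$$[t_0,\,t_0+\eta/(4R)]\subset\mathcal I_j.$$
Since $\xi$ is also $R$-Lipschitz, we have $|\xi|\le\eta/4$ and $\gamma\ge3\eta/4$ on this interval. Thus $D_j\ge\eta^3/(8R)$, and consequently $\gamma(t)^3\le8RD_j$.

It follows that, everywhere on $\mathcal I_j$,
$$|\xi^3-\sigma_j\gamma^3|\le\big||\xi|^3-\gamma^3\big|+16RD_j\le C|\xi^2-\gamma^2|+16RD_j.$$
The last step uses the Lipschitz continuity of $s\mapsto s^{3/2}$ on bounded intervals. Since $k,l\ge1$ and $q^j\le\rho\le q^{j-1}$ on $\mathcal I_j$, we obtain
$$\int_{\mathcal I_j}(\rho^k+\rho^l)\,|\xi^3-\sigma_j\gamma^3|\,dt\le Cq^{j-1}D_j\le\frac Cq\int_{\mathcal I_j}\rho\,|\xi^2-\gamma^2|\,dt.$$
Summing over $j$, and using (A.2) and the definitions of $\kappa_1$ and $\kappa_2$, completes the proof. □
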